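# Distributed Nash Equilibrium Seeking with Optimal Dimension-Free Gradient Complexity for Restricted Strongly Monotone Aggregative Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distributed Nash equilibrium (NE) seeking algorithm is designed for Lipschitz, restricted strongly monotone aggregative games (AGs) over geometrically mixing time-varying digraphs. The strategy sets are convex, but the costs need not be, and the graphs need not be balanced. Let $\kappa$ be the condition number of the game, $\kappa_c$ that of its coupling, and $\kappa_\rho$ that of its coupling and nonconvexity together. The algorithm reaches relative mean-square error $\epsilon$ in $O(\kappa_c\log(1/\epsilon))$ consensus phases and $O(\sqrt{\kappa\kappa_\rho}\log(1/\epsilon))$ expected rounds of gradient evaluation. For convex costs it is deterministic and $\kappa_\rho=\kappa_c$. For $\kappa\ge2$ and sufficiently large dimension, the gradient bound is shown to be optimal among randomized algorithms, even for potential games with free communication. Finally, the bounds are evaluated on a Nash–Cournot game.

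**Keywords:** Distributed NE seeking · Aggregative game · Time-varying directed networks · Restricted strong monotonicity · Oracle complexity

## 1 Introduction

In markets and congestion problems, the cost of an agent often depends on its rivals only through their average strategy. Without a coordinator, the agents must estimate this average over a network while they search for an NE. Both their computation and their communication should be kept small.

Linearly convergent algorithms for strongly monotone AGs on fixed graphs are given in [2,3]. Zhu, Wang, Liu and Chen [1] treat restricted strongly monotone AGs with convex costs over time-varying, strongly connected, doubly stochastic digraphs. The contraction factor in their Theorem 1 is at least $\sqrt{1-\kappa^{-2}}$. Their guarantee therefore needs order $\kappa^2\log(1/\epsilon)$ gradient rounds and as many consensus phases. Operator extrapolation lowers $\kappa^2$ to $\kappa$ in the centralized setting [4]. Distributed versions converge linearly on fixed graphs [5] and at rate $O(1/k)$ on time-varying ones [6].

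More is known for monotone problems. For strongly convex–concave zero-sum games, Wang and Li [7] obtain $\sqrt{\kappa\kappa_c}$ up to logarithms, and the optimal complexity under nonlinear coupling is determined in [8]. The decoupled method of Luo, Rodomanov and Stich [9] has a communication cost governed by the coupling alone. For convex costs, the iteration below adapts that approach to restricted monotonicity and inexact aggregates. For nonconvex costs, the usual remedy is to shorten the proximal step until the subproblems become monotone [10]. This can raise the number of consensus phases back to order $\kappa$.

This paper makes three contributions.

- The gradient complexity in [1] is reduced from $\kappa^2$ to $\sqrt{\kappa\kappa_c}$, and the number of consensus phases from $\kappa^2$ to $\kappa_c$. Unbalanced and jointly connected digraphs are covered.
- Convexity of the costs is removed. By stopping the local computation at a random time, the algorithm keeps order $\kappa_c$ consensus phases while using order $\sqrt{\kappa\kappa_\rho}$ expected gradient rounds.
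- A matching lower bound on gradient rounds is proved for potential games in large dimension. Strongly monotone potential games need only order $\sqrt\kappa$ rounds, so the restricted assumption has a provable price. No optimality is claimed for the communication cost.

Section 2 states the problem and Section 3 presents the algorithm. Section 4 proves the two bounds. Section 5 gives an example, and Section 6 concludes.

## 2 Problem Statement

Agent $j\in\mathcal M=\{1,\dots,m\}$ chooses $x_j\in\Omega_j\subset\mathbb R^l$. Write $x=\mathrm{col}(x_1,\dots,x_m)\in\Omega=\prod_j\Omega_j$ and $\delta(x)=\frac1m\sum_jx_j$. The cost of agent $j$ is $J_j(x_j,\delta(x))$, where $J_j$ is continuously differentiable. Set

$$G_j(y,s)=\nabla_yJ_j(y,s)+\tfrac1m\nabla_sJ_j(y,s),\qquad \Psi_j(x)=G_j(x_j,\delta(x)),$$

and let $G$ and $\Psi$ be the stacked maps. The projection onto $X$ is $\Pi_X$, and the normal cone at $y$ is $N_X(y)$.

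**Definition 1.** A profile $x^*\in\Omega$ is an NE if each $x_j^*$ minimizes $y\mapsto J_j(y,\delta(y,x^*_{-j}))$ over $\Omega_j$.

**Assumption 1.** Each $\Omega_j$ is compact and convex. For some $\rho\ge0$, all $j$ and all feasible $x_{-j}$, the function $y\mapsto J_j(y,\delta(y,x_{-j}))+\frac\rho2\|y\|^2$ is convex on $\Omega_j$.

**Assumption 2.** For all $j$ and $y\in\Omega_j$, the map $G_j(y,\cdot)$ is $L_G$-Lipschitz on $\mathbb R^l$.

**Assumption 3.** The map $\Psi$ is $L_\Psi$-Lipschitz on $\Omega$. There are $x^*\in\Omega$ and $0<\gamma\le L_\Psi$ such that

$$\langle\Psi(x),x-x^*\rangle\ge\gamma\|x-x^*\|^2\qquad\forall x\in\Omega.\tag{1}$$

**Remark 1.** The convexity condition always holds with $\rho=L_\Psi$, so it excludes no game, and we take $\rho\le L_\Psi$. The setting of [1] has $\rho=0$. Its restricted strong monotonicity implies (1), because every NE satisfies $\langle\Psi(x^*),x-x^*\rangle\ge0$.

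The three condition numbers are

$$\kappa=\frac{L_\Psi}\gamma,\qquad \kappa_c=1+\frac{\min\{L_G,L_\Psi\}}\gamma,\qquad \kappa_\rho=\kappa_c+\frac\rho\gamma\le3\kappa.$$

**Lemma 1.** *Under Assumptions 1 and 3, $x^*$ is the unique NE.*

*Proof.* Let $x_j^*+v\in\Omega_j$. By (1), the cost of agent $j$ at $(x_j^*+tv,x_{-j}^*)$ has derivative at least $\gamma t\|v\|^2$ for $t\in(0,1]$. Thus $x^*$ is an NE. Any NE $x$ satisfies $\langle\Psi(x),x-x^*\rangle\le0$, so (1) gives $x=x^*$. ∎

In communication round $t$, the agents use a nonnegative matrix $W(t)$. Its entry $(j,i)$, $i\ne j$, is positive only if $i$ can transmit to $j$. Let $\omega(0)=\mathbf 1$ and $\omega(t+1)=W(t)\omega(t)$.

**Assumption 4.** Each $W(t)$ is column stochastic. There are $C\ge1$ and $\lambda\in(0,1)$ such that, for all $j,t,n$ and all $v$ with $\mathbf 1^Tv=0$,

$$C^{-1}\le\omega_j(t)\le C,\qquad \|W(t+n-1)\cdots W(t)v\|\le C\lambda^n\|v\|.$$

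**Remark 2.** The spectral assumption of [1] is used there as the norm bound $\|W(t)-\frac1m\mathbf 1\mathbf 1^T\|\le\widehat\lambda$; see its equation (11). This gives $C=1$ and $\lambda=\widehat\lambda$. Assumption 4 also holds for uniformly jointly strongly connected digraphs with self-loops and nonzero weights bounded below [11], although $C$ and $(1-\lambda)^{-1}$ may then be exponential in $m$.

In a *gradient round*, every agent evaluates its own $G_j$ at most once. The constants above are assumed known.

## 3 Algorithm Design

Fix the parameters

$$\alpha=\frac1{32\gamma\kappa_c},\quad p=\frac1{1+4\alpha\rho},\quad \eta=2\alpha p,\quad Q=4+2\eta L_\Psi,\quad S=\lceil\log_4Q\rceil.\tag{2}$$

The following local routine reduces a gradient residual. It is the accumulative regularization of Lan, Ouyang and Zhang [12], run with the accelerated scheme of [13] so that all queries are feasible.

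**Procedure $\mathcal R(X,g,y_0)$.** Put $M=2Q$. For $i=1,\dots,S$, let

$$g_i(y)=g(y)+3\sum_{n=1}^{i-1}4^{n-1}(y-y_n),\qquad K_i=\Big\lceil4\sqrt{M/4^{i-1}}\Big\rceil-1,$$

and obtain $y_i$ from $y_{i-1}$ by seven consecutive passes. A pass maps $u_0=v_0$ to $u_{K_i}$ by

$$v_{t+1}=\Pi_X\Big[v_t-\frac{g_i((1-\theta_t)u_t+\theta_tv_t)}{\theta_tM}\Big],\qquad u_{t+1}=(1-\theta_t)u_t+\theta_tv_{t+1},$$

where $\theta_t=2/(t+2)$. Return $\Pi_X[y_S-g_S(y_S)/M]$.

**Algorithm 1. Randomly stopped response with multi-round communication**

*Initialization.* Choose $x_j(0)\in\Omega_j$, set $z_j(0)=s_j(0)=x_j(0)$, and fix a positive integer $\mu$.

*Update of $x_j(k)$.* Draw a fresh integer $T$, common to all agents, with $\Pr(T=i)=p(1-p)^{i-1}$ for $i\ge1$. Define

$$A_j(y)=G_j\Big(y,\,s_j(k)+\frac{y-x_j(k)}m\Big),\qquad B_j(y)=\eta A_j(y)+p\,(y-z_j(k)).$$

Starting from $w^0=z_j(k)$, compute for $i=1,\dots,T$

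$$y^i=\mathcal R\big(\Omega_j,\ y\mapsto2(B_j(y)+y-w^{i-1}),\ w^{i-1}\big),\qquad w^i=\Pi_{\Omega_j}[w^{i-1}-B_j(y^i)].\tag{3}$$

Set $x_j(k+1)=y^T$ and $\tilde z_j=(y^T+w^T)/2$.

*Update of $s_j(k)$ (consensus phase).* Mix the vectors $\omega_j(k\mu)s_j(k)+x_j(k+1)-x_j(k)$ and the weights $\omega_j$ with $W(k\mu),\dots,W(k\mu+\mu-1)$. Let $s_j(k+1)$ be the resulting vector divided by $\omega_j(k\mu+\mu)$.

*Update of $z_j(k)$.* Set

$$c_j=\alpha\big[G_j(x_j(k+1),s_j(k+1))-A_j(x_j(k+1))\big],\qquad z_j(k+1)=\Pi_{\Omega_j}[\tilde z_j-c_j].\tag{4}$$

Each message contains $l+1$ numbers. If $\rho=0$, then $T=1$ and the algorithm is deterministic. Otherwise $T$ can be generated from a shared seed.

Step (3) is a hybrid proximal extragradient step [14]. Geometric stopping and the pull towards an anchor are borrowed from variance reduction [15,16]. Here they replace the solution of a nonconvex proximal problem: the sequence $y^i$ is never required to converge.

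## 4 Convergence Analysis

### 4.1 Upper Bound

Let $e_j(k)=s_j(k)-\delta(x(k))$. We drop the index $k$ and mark iteration $k+1$ by a superscript $+$. The tracking error is bounded first.

**Lemma 2.** *Under Assumption 4, $\|e^+\|\le2C^3\lambda^\mu(\|e\|+\|x^+-x\|)$.*

*Proof.* Column stochasticity gives $\sum_j\omega_j=m$ and, by induction, $\sum_j\omega_js_j=\sum_jx_j$. Put $\Delta=x^+-x$. The vectors $\omega_je_j+\Delta_j-\omega_j\delta(\Delta)$ sum to zero, and their stack has norm at most $2C(\|e\|+\|\Delta\|)$. The $\mu$ rounds map them to $\omega_j^+e_j^+$. Now apply Assumption 4. ∎

Next, Procedure $\mathcal R$ is shown to amplify gradient errors only by $O(S)$. Errors within a pass are handled as in [17].

**Lemma 3.** *Let $F$ be $1$-strongly convex with $Q$-Lipschitz gradient on a compact convex set $X$. Let $\|g-\nabla F\|\le\varepsilon$ on $X$ and $y_0\in X$. Then $y=\mathcal R(X,g,y_0)$ uses at most $80\sqrt Q+1$ evaluations of $g$, and some $n\in N_X(y)$ satisfies*

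$$\|g(y)+n\|\le\|y-y_0\|+2400S\varepsilon.$$

*Proof.* The count follows from $7\sum_iK_i\le56\sqrt{2Q}$. Define

$$F_i=F+\tfrac32\sum_{r=1}^{i-1}4^{r-1}\|\cdot-y_r\|^2,$$

with minimizer $\bar y_i$ on $X$. This function is $4^{i-1}$-strongly convex. Its gradient is $M$-Lipschitz because $4^{S-1}<Q$.

*One pass.* Write $\nu=4^{i-1}$, $\bar y=\bar y_i$, $K=K_i$ and $\Delta_t=F_i(u_t)-F_i(\bar y)$. Let $\tilde u_t$ be the query point. Smoothness and convexity give

$$\Delta_{t+1}\le(1-\theta_t)\Delta_t+\theta_t\langle\nabla F_i(\tilde u_t),v_{t+1}-\bar y\rangle+\tfrac{M\theta_t^2}2\|v_{t+1}-v_t\|^2.$$

The projection inequality for $v_{t+1}$ then yields

$$\Delta_{t+1}\le(1-\theta_t)\Delta_t+\tfrac{M\theta_t^2}2\big(\|v_t-\bar y\|^2-\|v_{t+1}-\bar y\|^2\big)+\theta_t\varepsilon\|v_{t+1}-\bar y\|.$$

Set $\Gamma_0=\|u_0-\bar y\|$ and $\Gamma_t^2=(t+1)^2\Delta_t/(2M)+\|v_t-\bar y\|^2$ for $t\ge1$. Multiplying by $2/(M\theta_t^2)$ gives $\Gamma_{t+1}^2\le\Gamma_t^2+(t+2)\varepsilon\Gamma_{t+1}/M$. Hence $\Gamma_{t+1}\le\Gamma_t+(t+2)\varepsilon/M$, and so $\Gamma_K\le\Gamma_0+(K+1)^2\varepsilon/M$.

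Strong convexity and $4\sqrt{M/\nu}\le K+1\le5\sqrt{M/\nu}$ imply

$$\|u_K-\bar y\|\le\frac{2\sqrt{M/\nu}}{K+1}\Gamma_K\le\tfrac12\|u_0-\bar y\|+\frac{10\varepsilon}\nu.\tag{5}$$

*All stages.* Put $d_0=\|y_0-\bar y_1\|$, $d_i=\|y_i-\bar y_i\|$ and $D=\sum_{i=1}^S4^id_i$. For $1\le i<S$, add the inequalities $F_{i+1}(\bar y_{i+1})\le F_{i+1}(\bar y_i)$ and $F_i(\bar y_i)\le F_i(\bar y_{i+1})$. This gives $\|y_i-\bar y_{i+1}\|\le d_i$.

Seven applications of (5) now give $4^id_i\le4^{i-1}d_{i-1}/32+80\varepsilon$. Summing over $i$,

$$D\le d_0/31+83S\varepsilon.\tag{6}$$

*The last step.* The vector $n=M(y_S-y)-g_S(y_S)$ lies in $N_X(y)$. Comparison with $\bar y_S=\Pi_X[\bar y_S-\nabla F_S(\bar y_S)/M]$ gives $\|y-y_S\|\le3d_S+\varepsilon/M$. Since $M\le2\cdot4^S$,

$$\|\nabla F_S(y)+n\|\le2M\|y-y_S\|+\varepsilon\le12D+3\varepsilon.$$

Also $\|y_{i+1}-y_i\|\le d_i+d_{i+1}$, so

$$\|\nabla F_S(y)-\nabla F(y)\|\le4^{S-1}\|y-y_S\|+\sum_{i=1}^{S-1}4^i(d_i+d_{i+1})\le2D+\varepsilon.$$

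By (6), the residual $R=\|\nabla F(y)+n\|$ is at most $d_0/2+1166S\varepsilon$. Strong convexity gives $\|y-\bar y_1\|\le R$, whence $d_0\le\|y-y_0\|+R$. Therefore $R\le\|y-y_0\|+2332S\varepsilon$. Replacing $\nabla F$ by $g$ adds at most $\varepsilon$. ∎

The next lemma shows that the stopped response satisfies a proximal inequality with step $\alpha$ in expectation, however large $\alpha\rho$ is. Let $\mathbb E_k$ denote expectation given the state at iteration $k$.

**Lemma 4.** *Under Assumptions 1–3,*

$$\begin{aligned}\mathbb E_k\|\tilde z_j-x_j^*\|^2\le{}&\|z_j-x_j^*\|^2+(4800S\alpha L_G\|e_j\|)^2\\&-\mathbb E_k\Big[2\alpha\langle A_j(x_j^+),x_j^+-x_j^*\rangle+\tfrac12\|x_j^+-z_j\|^2+\|\tilde z_j-x_j^+\|^2\Big].\end{aligned}$$

*Proof.* Consider one step of (3), and write $w=w^{i-1}$, $w'=w^i$, $y=y^i$. The function

$$F(v)=2\eta J_j(v,\delta(v,x_{-j}))+p\|v-z_j\|^2+\|v-w\|^2$$

is $1$-strongly convex because $\eta\rho\le\frac12$, and its gradient is $Q$-Lipschitz. The map passed to $\mathcal R$ differs from $\nabla F$ by at most $2\eta L_G\|e_j\|$. By Lemma 3, there is $n\in N_{\Omega_j}(y)$ such that $r=B_j(y)+n+y-w$ satisfies

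$$\|r\|\le\tfrac12\|y-w\|+a,\qquad a=2400S\eta L_G\|e_j\|.$$

The projection defining $w'$ gives

$$\|w'-x_j^*\|^2\le\|w-x_j^*\|^2-\|w'-w\|^2-2\langle B_j(y),w'-x_j^*\rangle.$$

Since $\langle n,y-w'\rangle\ge0$,

$$2\langle B_j(y),y-w'\rangle\le2\langle r+w-y,y-w'\rangle\le\|r\|^2+\|w'-w\|^2-\|y-w\|^2.$$

Moreover $\|r\|^2-\|y-w\|^2\le\frac43a^2$. With $U_i=\|w^i-x_j^*\|^2$, these bounds give

$$U_i-U_{i-1}\le-2\langle B_j(y^i),y^i-x_j^*\rangle+\tfrac43a^2.\tag{7}$$

Continued indefinitely, the sequence (3) is bounded and does not depend on $T$. The geometric law gives $\mathbb E_kU_{T-1}=pU_0+(1-p)\mathbb E_kU_T$. Taking $i=T$ in (7) and dividing by $p$,

$$\mathbb E_kU_T-U_0\le-\mathbb E_k\big[4\alpha\langle A_j(x_j^+),x_j^+-x_j^*\rangle+2\langle x_j^+-z_j,x_j^+-x_j^*\rangle\big]+\frac{4a^2}{3p}.$$

Substitute the identities

$$2\langle x_j^+-z_j,x_j^+-x_j^*\rangle=\|x_j^+-z_j\|^2+\|x_j^+-x_j^*\|^2-U_0,$$

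$$U_T+\|x_j^+-x_j^*\|^2=2\|\tilde z_j-x_j^*\|^2+2\|\tilde z_j-x_j^+\|^2.$$

Dividing by two and using $\eta=2\alpha p$ with $p\le1$ proves the claim. ∎

**Theorem 1.** *Let Assumptions 1–4 hold, and let the parameters be given by (2). Put $\Lambda=L_G(4800S\alpha+\sqrt{\alpha/\gamma})$ and choose*

$$\mu\ge\frac{\ln(32C^3(1+\Lambda))}{\ln(1/\lambda)}.\tag{8}$$

*Then, with $V_0=\|x(0)-x^*\|^2+4\Lambda^2\|e(0)\|^2$, Algorithm 1 satisfies*

$$\mathbb E\|x(k)-x^*\|^2\le5\Big(1-\frac1{64\kappa_c}\Big)^kV_0.\tag{9}$$

*Each iteration uses at most $300\sqrt{\kappa\kappa_\rho}/\kappa_c$ gradient rounds in expectation. Hence, for $0<\epsilon\le\frac12$, mean-square error $\epsilon V_0$ is reached with*

$$O\big(\sqrt{\kappa\kappa_\rho}\,\log(1/\epsilon)\big)\ \text{expected gradient rounds},\qquad O\big(\mu\kappa_c\log(1/\epsilon)\big)\ \text{communication rounds}.$$

*If $\rho=0$, these statements hold without expectations.*

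*Proof.* Define

$$d=\|x^+-z\|,\quad b=\|z-x\|,\quad h=\Lambda\|e\|,\quad \zeta=\|\tilde z-x^+\|,\quad \Sigma=d+b+h,$$

and let $V=\|z-x^*\|^2+b^2/4+4h^2$. Its initial value is $V_0$. The increment $\Delta=x^+-x$ has norm at most $d+b$, so Lemma 2 and (8) give $h^+\le\Sigma/16$.

Consider the stack of the vectors $\Psi_j(x^+)-\Psi_j(x_j^+,x_{-j})$. Its norm is at most $L_G\|\Delta\|$, by Assumption 2 and $\|(\mathbf 1\mathbf 1^T-I)/m\|\le1$. Inserting $\Psi_j(x)$ shows that it is also at most $2L_\Psi\|\Delta\|$. Since $\alpha\min\{L_G,2L_\Psi\}\le\frac1{16}$,

$$\|c\|\le\frac{d+b}{16}+\alpha L_G(\|e\|+\|e^+\|)\le\frac{d+b}{16}+\frac{h+h^+}{4800}\le\frac\Sigma{15}.$$

Nonexpansiveness of the projection in (4) gives $b^+\le\zeta+\|c\|$ and

$$\|z^+-x^*\|^2\le\|\tilde z-x^*\|^2-2\langle c,x^+-x^*\rangle+2\zeta\|c\|+\|c\|^2.$$

Combine this with Lemma 4, summed over $j$:

$$\begin{aligned}\mathbb E_k\|z^+-x^*\|^2\le\|z-x^*\|^2+h^2+\mathbb E_k\big[&-2\alpha\langle G(x^+,s^+),x^+-x^*\rangle\\&-\tfrac12d^2-\zeta^2+2\zeta\|c\|+\|c\|^2\big].\end{aligned}$$

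By (1), Assumption 2 and Young's inequality,

$$\begin{aligned}-2\alpha\langle G(x^+,s^+),x^+-x^*\rangle&\le-\alpha\gamma\|x^+-x^*\|^2+\frac{\alpha L_G^2}\gamma\|e^+\|^2\\&\le-\frac{\alpha\gamma}2\|z-x^*\|^2+\frac{d^2}{32}+(h^+)^2.\end{aligned}$$

Maximizing over $\zeta$ shows that $-\zeta^2+2\zeta\|c\|+\|c\|^2+(\zeta+\|c\|)^2/4\le4\|c\|^2$. Furthermore,

$$4\|c\|^2+5(h^+)^2\le\Big(\frac4{225}+\frac5{256}\Big)\Sigma^2\le\frac{d^2+b^2+h^2}8.$$

The total coefficient of $d^2$ is negative, and therefore

$$\mathbb E_kV^+\le\Big(1-\frac{\alpha\gamma}2\Big)\|z-x^*\|^2+\frac{b^2}8+\frac{9h^2}8\le\Big(1-\frac1{64\kappa_c}\Big)V.$$

Since $\|x-x^*\|^2\le5V$, this proves (9).

By Lemma 3, an iteration takes at most $82\sqrt Q/p$ gradient rounds in expectation. From $1/p\le\kappa_\rho/\kappa_c$ and $\kappa_\rho\le3\kappa$,

$$\frac Q{p^2}=\frac4{p^2}+\frac{4\alpha L_\Psi}p\le\Big(12+\frac18\Big)\frac{\kappa\kappa_\rho}{\kappa_c^2},$$

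which gives the stated count. ∎

**Remark 3.** We have $\Lambda\le(150S+1)L_G/\gamma$ and $S=O(\log(2\kappa))$. Thus, for fixed $L_G/\gamma$, the smoothness and nonconvexity of the individual costs enter the communication bound only through $\log\log\kappa$.

### 4.2 Lower Bound

A *$K$-round algorithm* may randomize and communicate without restriction. In each round, every agent chooses one point of $\Omega_j\times\mathbb R^l$, using all earlier answers of all agents. It receives the value and full gradient of $J_j$ there. The algorithm finally outputs $\hat x\in\Omega$.

The construction below uses a chain with a separable nonconvex term, as in [18,19], and the flat zones and random rotations of [20]. The chain is modified to satisfy (1). Its nonconvex term can also be placed in the aggregate, leaving every cost convex in the agent's own strategy.

**Theorem 2.** *Fix $m\ge2$, $L_\Psi\ge2\gamma>0$, $L_G\ge0$, $\rho\in[0,L_\Psi]$ and an integer $K\ge0$. For all sufficiently large $l$ and every $K$-round algorithm, there is a potential game satisfying Assumptions 1–3, with $0\in\Omega$ and $x^*\ne0$, for which*

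$$\|\hat x-x^*\|\ge\frac12\exp\Big(-\frac{1000K}{\sqrt{\kappa\kappa_\rho}}\Big)\|x^*\|$$

*with probability at least $1/2$.*

*Proof.* Put

$$\ell=\min\{L_G,L_\Psi\},\qquad L_0=L_\Psi/8,\qquad q=\max\{\ell,\rho\}/8\le L_0.$$

For $\xi\in(0,1)$ chosen below, let $a_i=\xi^i$ and $a=(a_1,\dots,a_N)$. Take $N>K$ so large that

$$\sum_{i=K+1}^Na_i^2\ge\tfrac12\xi^{2K}\|a\|^2.\tag{10}$$

Let $u_1,\dots,u_N\in\mathbb R^l$ be orthonormal. Write $y_i=\langle u_i,y\rangle$, $y_0=1$ and $y^*=\sum_ia_iu_i$. Every $\Omega_j$ is the ball of radius $2\|a\|$ about the origin. For a small $w\in(0,\frac14]$, define

$$H(t)=\tfrac12(|t|-w)_+^2,\qquad \chi(t)=\int_0^t\min\{1,2(r-w)_+\}\,dr.$$

The choice of $w$, and all constants in $O(w)$, will be independent of $l$ and of the $u_i$.

*Step 1: a function satisfying (1).* Suppose $q\ge144\gamma$. Choose $\xi$ by $1-\xi^2=72\gamma/\sqrt{L_0q}\le\frac12$, and set

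$$f(y)=\frac q2\|y\|^2+L_0\sum_{i=1}^NH(y_i-\xi y_{i-1}),\qquad P(y)=-q\sum_{i=1}^Na_i^2\chi(y_i/a_i).$$

The function $f$ is $q$-strongly convex. The gradients of $f$ and $P$ have Lipschitz constants $q+4L_0$ and $2q$. We claim that, for small $w$,

$$D_w(y):=\langle\nabla f(y)+\nabla P(y),y-y^*\rangle\ge\gamma\|y-y^*\|^2.\tag{11}$$

The component of $y$ orthogonal to the $u_i$ contributes $q$ times its squared norm, so assume that it is zero. Put $t_i=y_i/a_i$, $r_i=t_i-1$ and $r_0=0$. At $w=0$,

$$D_0(y)=L_0\sum_ia_i^2(r_i-r_{i-1})^2+q\sum_ia_i^2(t_i-\chi'(t_i))r_i.$$

Here $t-\chi'(t)$ equals $t$, $-t$ and $t-1$ on $(-\infty,0]$, $[0,\frac12]$ and $[\frac12,\infty)$, respectively. Thus $(t_i-\chi'(t_i))r_i$ is always nonnegative. It equals $r_i^2$ if $t_i\ge\frac12$, and it is at least $r_i^2/3$ if $t_i\le-\frac12$.

If all $t_i\ge\frac12$, then $D_0\ge q\|y-y^*\|^2$. Otherwise let $i_0$ be the first index with $t_{i_0}<\frac12$. With $n=\sqrt{L_0/q}\ge1$,

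$$\frac14\le\sum_{i\le i_0}(r_i^2-r_{i-1}^2)\le\sum_{i\le i_0}\Big(\frac{r_{i-1}^2}n+2n(r_i-r_{i-1})^2\Big)\le\frac{2D_0}{a_{i_0}^2\sqrt{L_0q}}.$$

Every index with $|t_i|<\frac12$ has $i\ge i_0$ and $r_i^2\le\frac94$. Consequently

$$\|y-y^*\|^2\le\frac{3D_0}q+\frac{9a_{i_0}^2}{4(1-\xi^2)}\le\frac{D_0}{48\gamma}+\frac{D_0}{4\gamma}.$$

In both cases $D_0\ge2\gamma\|y-y^*\|^2$.

Now let $w>0$. If $\|y-y^*\|\le a_N/4$, then $\chi'(t_i)=1$ for all $i$. Since $tH'(t)\ge0$, this gives $D_w\ge q\|y-y^*\|^2$. If $\|y-y^*\|>a_N/4$, then (11) follows for small $w$ from $|D_w-D_0|\le O(w)\|y-y^*\|$.

*Step 2: the games.* There are three cases.

(a) Let $q\ge144\gamma$ and $\rho\ge\ell$. Take $J_j(y,s)=f(y)+P(y)$. Adding $\frac q2\|y\|^2$ makes this cost convex, and $q\le\rho$. Also $4L_0+3q\le L_\Psi$. Inequality (11) gives (1) with $x_j^*=y^*$.

(b) Let $q\ge144\gamma$ and $\ell>\rho$. Take

$$J_j(y,s)=f(y)+mP(\pi(s)),\qquad \pi(s)=R\,\vartheta(\|s\|/R)\,s/\|s\|,\quad \pi(0)=0.$$

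Here $\vartheta$ is a fixed smooth concave function, equal to the identity on $[0,1]$ and constant on $[3,\infty)$. The map $\pi$ is bounded and $1$-Lipschitz. Its Jacobian is $(c_0/R)$-Lipschitz for an absolute constant $c_0$.

Choose $R=\max\{c_0,3\}\|a\|$, so that $\pi$ is the identity near all feasible aggregates. Since $\|\nabla P\|\le q\|a\|$, the map $G_j(y,\cdot)$ has Lipschitz constant at most $3q\le L_G$. On $\Omega$ we have $\Psi_j(x)=\nabla f(x_j)+\nabla P(\delta(x))$, so $\Psi$ is $L_\Psi$-Lipschitz. Each cost is convex in the agent's own strategy, because $2q/m\le q$. The potential is $\sum_jf(x_j)+mP(\delta(x))$.

To verify (1), note that $tH'(t)$ is convex and $y_i^*-\xi y_{i-1}^*=0$. Hence $\Theta(y)=\langle\nabla f(y),y-y^*\rangle-\gamma\|y-y^*\|^2$ is convex. With $s=\delta(x)$ and $x_j^*=y^*$, Jensen's inequality and (11) give

$$\langle\Psi(x),x-x^*\rangle-\gamma\|x-x^*\|^2\ge m\big[\Theta(s)+\langle\nabla P(s),s-y^*\rangle\big]\ge0.$$

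(c) Let $q<144\gamma$. Use Nesterov's chain [21] with flat zones:

$$J_j(y,s)=\frac\gamma2\|y\|^2+L_0\sum_{i=1}^NH(y_i-y_{i-1})+L_0(1-\xi)H(y_N),$$

where $\xi+\xi^{-1}-2=\gamma/L_0$. This cost is $\gamma$-strongly convex, and its gradient has Lipschitz constant at most $\gamma+4L_0\le L_\Psi$. At $w=0$ its gradient vanishes at $y^*$. Thus its minimizer is $x_j^*=y^*+O(w)$, which is feasible.

In cases (a) and (b), $\kappa_\rho\le24q/\gamma$ and $\ln(1/\xi)\le1-\xi^2$. In case (c), $\kappa_\rho\le2305$ and $\ln(1/\xi)\le\sqrt{8/\kappa}$. In every case,

$$\ln(1/\xi)\le1000/\sqrt{\kappa\kappa_\rho}.\tag{12}$$

*Step 3: hiding the chain.* Draw $u_1,\dots,u_N$ uniformly among orthonormal families, and fix the random seed of the algorithm. Consider an auxiliary run in which round $k$ is answered after deleting every term that involves some $u_i$ with $i>k$. The queries of round $k$ then depend only on $u_1,\dots,u_{k-1}$. Treat the output as the query of round $K+1$.

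Let $v$ be a strategy queried in round $k$ or, in case (b), the image under $\pi$ of a queried aggregate. Its norm is at most a constant $\bar R$ independent of $l$. For $i\ge k$, the vector $u_i$ is conditionally uniform on the unit sphere orthogonal to $u_1,\dots,u_{k-1}$. Hence

$$\Pr\Big(|\langle u_i,v\rangle|\ge\frac{wa_N}2\Big)\le\frac{4\bar R^2}{(l-N)w^2a_N^2}.$$

There are at most $2m(K+1)N$ such events. For large $l$, none occurs with probability at least $\frac12$.

In that case, every deleted term vanishes near the corresponding query. By induction on $k$, the true and auxiliary runs coincide. Thus $|\langle u_i,\hat x_j\rangle|<w$ for all $i>K$ and all $j$. For small $w$, (10) gives

$$\|\hat x_j-x_j^*\|\ge\xi^K\|a\|/\sqrt2-O(w)\ge\tfrac12\xi^K\|x_j^*\|.$$

Averaging over the seed yields a fixed family $(u_i)$ for which this holds with probability at least $\frac12$. Now apply (12). ∎

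**Remark 4.** For $x(0)=0$ we have $V_0=\|x^*\|^2$. By Markov's inequality, Theorem 1 then gives the same order of complexity with a fixed budget and success probability $3/4$. The optimal dimension-free number of gradient rounds is therefore

$$\Theta\big(\sqrt{\kappa\kappa_\rho}\,\log(1/\epsilon)\big)$$

for $m\ge2$, $\kappa\ge2$ and $\epsilon$ below an absolute constant. With free communication, a strongly monotone potential game needs only $O(\sqrt\kappa\log(1/\epsilon))$ rounds [21]. For potential games with convex costs, passing to restricted strong monotonicity thus costs a factor of order $\sqrt{\kappa_c}$.

## 5 Numerical Example

The figures below are evaluations of the proved bounds, not simulation results. The 15-firm Nash–Cournot game of [1] has $L_\Psi=0.4547$, $\gamma=0.0066$, $L_G=0.005$, $\rho=0$, $C=1$ and $\lambda=0.9$.

With the parameters $\alpha=0.003$ and $\mu=9$ used there, the contraction factor of [1] is at least $\sqrt{1-2\alpha\gamma+\alpha^2L_\Psi^2}$. For Algorithm 1, (2) and (8) give $S=2$, $\mu=80$ and 171 gradient rounds per iteration. The table lists the work needed to reduce the distance bound by a factor $\mathrm e$.

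| Guarantee | Consensus phases | Gradient rounds | Communication rounds |
|---|---|---|---|
| [1], with its stated parameters | $>5\times10^4$ | $>5\times10^4$ | $>4.5\times10^5$ |
| Theorem 1 | $225$ | $<3.9\times10^4$ | $1.8\times10^4$ |

The constants in Theorem 1 are not optimized, and the gap widens with the number of firms. For $m$ firms with the same cost coefficients $0.002+0.001j^2$, one has $\kappa=\Theta(m^2)$ and $\kappa_c\le11/6$. Per constant-factor reduction, the bound of [1] needs at least order $m^4$ gradient rounds, and that of operator extrapolation needs order $m^2$. Theorem 1 needs $O(m)$ gradient rounds and $O(1)$ consensus phases.

## 6 Conclusion

Lipschitz, restricted strongly monotone AGs on compact convex sets can be solved at a linear rate over geometrically mixing time-varying digraphs, without convexity of the costs. The number of consensus phases is governed by the coupling alone. The number of gradient rounds is simultaneously optimal in large dimension. It remains open here whether the logarithmic factor in (8) can be removed, and whether a deterministic algorithm attains both bounds for nonconvex costs.

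## References

1. Zhu R, Wang F, Liu Z, Chen Z (2024) Distributed Nash equilibrium seeking algorithm for aggregative games with time-varying directed communication networks. CCSICC 2023, LNEE 1203:1–11
2. Huang S, Lei J, Hong Y (2023) A linearly convergent distributed Nash equilibrium seeking algorithm for aggregative games. IEEE Trans Automat Control 68(3):1753–1759
3. Carnevale G, Fabiani F, Fele F, Margellos K, Notarstefano G (2022) Tracking-based distributed equilibrium seeking for aggregative games. arXiv:2210.14547
4. Kotsalis G, Lan G, Li T (2022) Simple and optimal methods for stochastic variational inequalities, I: operator extrapolation. SIAM J Optim 32(3)
5. Tatarenko T, Nedić A (2025) Fast distributed Nash equilibrium seeking in monotone games. arXiv:2507.11703
6. Zhu R, Wang F, Liu Z, Chen Z (2026) Gradient-extrapolation-based distributed mirror descent algorithm for multi-cluster aggregative games. arXiv:2608.24183
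7. Wang Y, Li J (2020) Improved algorithms for convex-concave minimax optimization. arXiv:2006.06359
8. Optimal oracle complexity of saddle-point problems with nonlinear coupling. Preprint, arXiv:2612.50851
9. Luo R, Rodomanov A, Stich SU (2026) Efficient gradient methods for distributed saddle problems. arXiv:2605.18604
10. Liu M, Rafique H, Lin Q, Yang T (2021) First-order convergence theory for weakly-convex-weakly-concave min-max problems. J Mach Learn Res 22
11. Nedić A, Olshevsky A (2015) Distributed optimization over time-varying directed graphs. IEEE Trans Automat Control 60(3)
12. Lan G, Ouyang Y, Zhang Z (2023) Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization. arXiv:2310.12139
13. Auslender A, Teboulle M (2006) Interior gradient and proximal methods for convex and conic optimization. SIAM J Optim 16(3)
14. Solodov MV, Svaiter BF (1999) A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. Set-Valued Anal 7
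15. Lei L, Jordan MI (2017) Less than a single pass: stochastically controlled stochastic gradient. AISTATS
16. Alacaoglu A, Malitsky Y (2022) Stochastic variance reduction for variational inequality methods. COLT
17. Schmidt M, Le Roux N, Bach F (2011) Convergence rates of inexact proximal-gradient methods for convex optimization. NIPS
18. Carmon Y, Duchi JC, Hinder O, Sidford A (2021) Lower bounds for finding stationary points II: first-order methods. Math Program 185
19. Yue P, Fang C, Lin Z (2023) On the lower bound of minimizing Polyak–Łojasiewicz functions. COLT
20. Woodworth B, Srebro N (2016) Tight complexity bounds for optimizing composite objectives. NIPS
21. Nesterov Y (2004) Introductory Lectures on Convex Optimization. Kluwer
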